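# Orderings of finite modified proportional hazard rate mixtures with three heterogeneous parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare finite mixtures of modified proportional hazard rate distributions whose mixing proportions, tilt parameters and hazard parameters all vary, a problem left open by Guo and Yan (2024). For any number of components with tilt parameters at most 2, we determine exactly which mixtures are stochastically larger, and which are stochastically smaller, than every mixture that they row majorize. When the tilt and hazard parameters are also oppositely ordered, we give the exact criterion for chain majorization and show that it covers all doubly stochastic matrices. The bound 2 cannot be raised in the criteria for being larger. For a common hazard parameter, we characterize the hazard rate order under T-transforms of two components. For any number of components with a common hazard parameter, we characterize when this order holds under all doubly stochastic matrices, if each component may first be split into the same number of equal parts.

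## 1 Introduction

A population made of several homogeneous groups has a lifetime distribution that is a finite mixture. If group $i$ has proportion $p_i>0$ and survival function $\bar F_i$, a randomly chosen unit has survival function $\sum_i p_i\bar F_i$. Reliability applications are described by Finkelstein (2008). A basic question is whether the lifetime increases or decreases when the groups are made more alike.

Navarro and del Águila (2017) characterized distribution-free comparisons of mixtures through distortion functions. Hazra and Finkelstein (2018) used chain majorization of two-row parameter matrices for several semiparametric families. Barmalzan et al. (2022) and Bhakta, Kayal and Finkelstein (2024) treated location-scale components. Nadeb and Torabi (2022) used vector majorization, and Panja et al. (2022) included proportional odds components. Kayal et al. (2023) and Bhakta, Majumder, Kayal and Balakrishnan (2024) considered general families. Bhakta, Kundu, Kayal and Alizadeh (2024) and Bhakta et al. (2025) let three or more parameter vectors vary in other families, under coordinatewise inequalities or separation of the parameter ranges.

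The modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018) has survival function
$$
\bar F(x;\alpha,\lambda)=\frac{\alpha\bar F^{\lambda}(x)}{1-(1-\alpha)\bar F^{\lambda}(x)},
$$
with tilt parameter $\alpha>0$, hazard parameter $\lambda>0$ and baseline $\bar F$. It gives proportional hazards for $\alpha=1$ and proportional odds for $\lambda=1$.

The closest work is that of Guo and Yan (2024). For tilt parameters at most 1, they gave sufficient conditions for the usual stochastic order of MPHR mixtures under chain majorization of $(p,\alpha)$ with common $\lambda$, or of $(p,\lambda)$ with common $\alpha$. For T-transforms of different structures, they impose a condition on every intermediate matrix. Their concluding section asks what happens when $p$, $\alpha$ and $\lambda$ all vary.

We answer this question as follows.

- A mixture is stochastically smaller than all the mixtures it chain majorizes, or row majorizes, exactly when $\lambda$ is constant and $p,\alpha$ are oppositely ordered (Theorem 1).
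- Let $\alpha_i\le2$, with $\alpha,\lambda$ oppositely ordered. A mixture is stochastically larger than all the mixtures it chain majorizes exactly when some labelling makes $\lambda_i$ increasing and $\alpha_i$, $p_i/\alpha_i$ decreasing. No intermediate condition is needed, and every doubly stochastic matrix is allowed (Corollary 1). Without the opposite ordering, our necessary and sufficient conditions differ by one family of inequalities (Theorem 2).
- For row majorization and $\alpha_i\le2$, we obtain an exact criterion with no ordering assumption (Theorem 3).
- For constant $\lambda$, we obtain exact hazard rate criteria for two components (Theorem 4), and for $n$ components when equal splitting is allowed (Theorem 5). These also correct the hazard rate theorems of Guo and Yan.

Section 2 collects notation and tools. Sections 3 and 4 treat the usual stochastic order and the hazard rate order. Section 5 states what remains open.

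## 2 Preliminaries

The baseline is an absolutely continuous lifetime distribution. "Increasing" and "decreasing" are meant weakly.

**Definition 1.** We write

1. $X\le_{\rm st}Y$ if $\bar F_X\le\bar F_Y$;
2. $X\le_{\rm hr}Y$ if $\bar F_Y/\bar F_X$ is increasing;
3. $X\le_{\rm lr}Y$ if the density ratio $f_Y/f_X$ is increasing.

The third order implies the second, and the second implies the first (Shaked and Shanthikumar, 2007).

**Definition 2.** Let $a_{(1)}\le\dots\le a_{(n)}$ be the ordered entries of $a$. The vector $a$ *weakly supermajorizes* $b$ if $\sum_{i\le k}a_{(i)}\le\sum_{i\le k}b_{(i)}$ for all $k$. It *majorizes* $b$ if, in addition, equality holds for $k=n$.

**Definition 3.** A *T-transform* is a matrix $\omega I+(1-\omega)\Pi$, where $0\le\omega\le1$ and $\Pi$ interchanges two coordinates. A matrix $A$ *chain majorizes* $B$, written $A\gg B$, if $B=AT_1\cdots T_k$ for some T-transforms. It *row majorizes* $B$, written $A>^{\rm row}B$, if each row of $A$ majorizes the corresponding row of $B$.

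We have
$$
A\gg B\ \Longrightarrow\ B=AD\text{ with }D\text{ doubly stochastic}\ \Longrightarrow\ A>^{\rm row}B .
$$
We write $(a,b)\in\mathcal K_n$ if the positive vectors $a,b$ satisfy $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j$.

Throughout, $A$ and $B$ are positive $3\times n$ matrices with columns $A_i=(p_i,\alpha_i,\lambda_i)^\top$ and $B_i=(q_i,\beta_i,\theta_i)^\top$, where $n\ge2$ and $\sum p_i=\sum q_i=1$. The corresponding mixtures are $X_A$ and $X_B$. The variable $s=-\log\bar F(x)$ increases with $x$ and takes every positive value. In this variable, the survival function of $X_A$ is
$$
S_A=\sum_{i=1}^n p_iK_s(\alpha_i,\lambda_i),\qquad K_s(\alpha,\lambda)=\frac{\alpha}{\alpha+u},\qquad u=e^{\lambda s}-1 .
$$

**Lemma 1** (Marshall et al., 2011).

1. If $a$ majorizes $b$, then $b$ is a convex combination of permutations of $a$, and $\sum f(b_i)\le\sum f(a_i)$ for every convex $f$.
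2. If $a$ weakly supermajorizes $b$ and $g$ is increasing and concave, then $\sum_{i\le k}g(a_{(i)})\le\sum_{i\le k}g(b_{(i)})$ for all $k$.

**Lemma 2** (Karlin, 1968). Let $\ell>0$ and $0<a_1<\dots<a_m$. The function $t\mapsto\sum_i c_i(a_i+t)^{-\ell}$ has at most as many sign changes on $(0,\infty)$ as the sequence $(c_i)$. If the two numbers agree, the signs occur in the same order.

This is the variation diminishing property of the totally positive kernel $(a+t)^{-\ell}$. The next lemma lets us handle a doubly stochastic matrix in one step.

**Lemma 3.** Let $\phi$ be a function on the convex hull of $A_1,\dots,A_n$. Suppose that
$$
\phi\Big(\sum_i w_iA_i\Big)\le\sum_i w_i\phi(A_i)\tag{1}
$$
for every probability vector $w$. Then $\sum_j\phi((AD)_j)\le\sum_i\phi(A_i)$ for every doubly stochastic $D$. Each of the following implies (1) for all $w$.

1. For each $i<n$, $\phi$ is convex on every segment joining $A_i$ to a point of the convex hull of $A_{i+1},\dots,A_n$.
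2. $\phi(p,\alpha,\lambda)=p\,h(\alpha)$, and (1) holds whenever $w$ has at most two nonzero entries.

*Proof.* For the first assertion, apply (1) to each column of $D$ and add.

Under condition 1, write $\sum w_iA_i=w_1A_1+(1-w_1)Z$, with $Z$ in the convex hull of the remaining columns. Apply convexity on $[A_1,Z]$ and use induction.

Under condition 2, fix $a=\sum w_i\alpha_i$. Then (1) reads $\sum w_ip_i\{h(\alpha_i)-h(a)\}\ge0$, which is linear in $w$. The vertices of the polytope $\{w\ge0:\sum w_i=1,\ \sum w_i\alpha_i=a\}$ have at most two nonzero entries. ∎

## 3 Usual stochastic orders of the finite mixtures

### 3.1 Chain majorization and doubly stochastic matrices

If a T-transform replaces columns $i$ and $j$ by their average, then $S_A-S_{AT}$ equals
$$
\Delta_{ij}(s)=p_iK_s(\alpha_i,\lambda_i)+p_jK_s(\alpha_j,\lambda_j)-(p_i+p_j)K_s\Big(\frac{\alpha_i+\alpha_j}2,\frac{\lambda_i+\lambda_j}2\Big).
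$$

Theorem 1 determines when averaging always increases the lifetime. Its sufficiency part is a standard vector majorization argument; compare Nadeb and Torabi (2022).

**Theorem 1.** The following are equivalent.

- (a) $X_A\le_{\rm st}X_{AT}$ for every T-transform $T$.
- (b) $X_A\le_{\rm st}X_B$ whenever $A>^{\rm row}B$.
- (c) $\lambda_1=\dots=\lambda_n$ and $(p,\alpha)\in\mathcal K_n$.

*Proof.* Clearly (b) implies (a). Assume (a), so that $\Delta_{ij}\le0$. If $\lambda_i<\lambda_j$, then $e^{\lambda_is}\Delta_{ij}(s)\to p_i\alpha_i>0$ as $s\to\infty$, a contradiction. Hence all $\lambda_i$ have a common value $\lambda$. Now $e^{\lambda s}\Delta_{ij}(s)\to(p_i-p_j)(\alpha_i-\alpha_j)/2$, and (c) follows.

Assume (c), and label the columns so that $\alpha_i$ increases and $p_i$ decreases. The function $g=K_s(\cdot,\lambda)$ is increasing and concave. Therefore
$$
\sum q_ig(\beta_i)\ge\sum p_ig(\beta_{(i)})\ge\sum p_ig(\alpha_i).
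$$
The first step uses Lemma 1(1) and the rearrangement inequality. The second uses Lemma 1(2) and summation by parts. ∎

Thus, when the hazard parameters differ, only the opposite order can hold for all T-transforms. Theorem 2 treats that order, using the conditions
$$
\lambda_1\le\dots\le\lambda_n,\qquad \frac{\lambda_1}{\alpha_1}\le\dots\le\frac{\lambda_n}{\alpha_n},\qquad \frac{p_1}{\alpha_1}\ge\dots\ge\frac{p_n}{\alpha_n},\tag{2}
$$
and
$$
\max_i\alpha_i\le2,\qquad p_i(2-\alpha_j)\ge p_j(2-\alpha_i)\quad\text{for }i<j.\tag{3}
$$

**Theorem 2.**

- (i) If $X_A\ge_{\rm st}X_{AT}$ for every T-transform $T$, then the columns can be labelled so that (2) holds.
- (ii) Suppose that (2) holds, and that either (3) holds or all $\lambda_i$ are equal. Then $X_A\ge_{\rm st}X_{AD}$ for every doubly stochastic $D$.

*Proof.* (i) We have $\Delta_{ij}\ge0$. Put $\rho_i=\lambda_i/\alpha_i$ and $u_i=e^{\lambda_is}-1$.

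Suppose that $\lambda_i<\lambda_j$ but $\rho_i>\rho_j$. Then $u_i/\alpha_i-u_j/\alpha_j$ is positive for small $s$ and negative for large $s$. So at some $s>0$ the two ratios have a common value $v$. Strict convexity of the exponential gives
$$
e^{(\lambda_i+\lambda_j)s/2}-1<\frac{u_i+u_j}2=v\,\frac{\alpha_i+\alpha_j}2 .
$$
At this $s$, both original components have survival probability $1/(1+v)$, and the averaged component has a larger one. Thus $\Delta_{ij}(s)<0$, a contradiction.

We may therefore label the columns so that both $\lambda_i$ and $\rho_i$ increase. Columns with the same $(\alpha_i,\lambda_i)$ are arranged by decreasing $p_i$. As $s\to0$, with $\rho=\lambda/\alpha$,
$$
K_s(\alpha,\lambda)=1-\rho s+(\rho^2-\rho\lambda/2)s^2+O(s^3).\tag{4}
$$
Let $i<j$. By (4),
$$
\Delta_{ij}(s)=\frac{(\rho_j-\rho_i)(p_i\alpha_j-p_j\alpha_i)}{\alpha_i+\alpha_j}\,s+O(s^2).
$$
This gives $p_i/\alpha_i\ge p_j/\alpha_j$ when $\rho_i<\rho_j$. When $\rho_i=\rho_j=\rho$ and $\lambda_i<\lambda_j$, we have instead
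$$
\Delta_{ij}(s)=\frac\rho4(p_i-p_j)(\lambda_j-\lambda_i)s^2+O(s^3).\tag{5}
$$
Then $p_i\ge p_j$ and $\alpha_i<\alpha_j$, which gives the same conclusion. The remaining case is covered by the labelling.

(ii) Fix $s>0$. We verify condition 1 of Lemma 3 for $\phi=pK$, where $K=K_s(\alpha,\lambda)$. Every column after $A_i$ satisfies
$$
\lambda\ge\lambda_i,\qquad \lambda\alpha_i\ge\lambda_i\alpha,\qquad p\alpha_i\le p_i\alpha .
$$
Under (3), it also satisfies $p(2-\alpha_i)\le p_i(2-\alpha)$. These inequalities are affine, so they hold at every point $Z$ of the convex hull of those columns.

Parametrize the segment from $A_i$ to $Z$ affinely, and use primes for derivatives along it. The quantities $\lambda'\alpha-\lambda\alpha'$, $p\alpha'-p'\alpha$ and $-p'(2-\alpha)-p\alpha'$ are constant on the segment, so their signs can be read off at $A_i$. Writing $z=\lambda s$, $a=\alpha'$ and $b=z'$, we obtain
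$$
b\ge0,\qquad a\le\frac{\alpha b}z,\qquad -p'\ge-\frac{pa}\alpha,\qquad\text{and under (3),}\quad -p'(2-\alpha)\ge pa.\tag{6}
$$

Put $E=e^z$, $u=E-1$, $N=\alpha+u$ and $d=\alpha Eb-au$. The Hermite–Hadamard inequality gives
$$
\sqrt E\le u/z\le(E+1)/2.\tag{7}
$$
In particular, $d\ge\alpha b(E-u/z)\ge0$. Since $K'=-d/N^2$, $d'=\alpha Eb^2$ and $N'=a+Eb$,
$$
N^3\phi''=p\{2d(a+Eb)-\alpha Eb^2N\}-2p'dN.\tag{8}
$$

*Case I: $a\le0$.* Here $d\ge\alpha Eb$. By (8) and the third inequality in (6),
$$
\frac{N^3\phi''}p\ge\frac{2d^2}\alpha-\alpha Eb^2N\ge\alpha Eb^2(E+1-\alpha).
$$
This is nonnegative if $\alpha\le2$ or $b=0$.

*Case II: $a>0$.* By (6), $b>0$. Hence the $\lambda_i$ are not all equal and (3) is in force. Also $\alpha<2$ in the interior of the segment. By (8) and the last inequality in (6),
$$
\frac{(2-\alpha)N^3\phi''}p\ge G(a):=(2-\alpha)\{2d(a+Eb)-\alpha Eb^2N\}+2adN .
$$
For fixed $\alpha,z,b$, substituting $d=\alpha Eb-au$ shows that $G$ is a concave quadratic in $a$. It therefore suffices to check $a=0$ and $a=\alpha b/z$. First,
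$$
G(0)=(2-\alpha)\alpha Eb^2(E+1-\alpha)\ge0 .
$$
Next, put $\delta=E-u/z$. At $a=\alpha b/z$ we have $d=\alpha b\delta$, and
$$
\frac{G(\alpha b/z)}{\alpha b^2}=(2-\alpha)E(2\delta-u)+\alpha\Big\{\frac{2\delta(E+1)}z-(2-\alpha)E\Big\}.
$$
By (7), $2\delta\ge u$, and hence $2\delta(E+1)/z\ge\sqrt E(E+1)\ge2E$. Both terms are nonnegative.

Thus $\phi''\ge0$ in both cases, and Lemma 3 gives $S_{AD}\le S_A$. ∎

The two parts of Theorem 2 match when the tilt and hazard parameters are oppositely ordered.

**Corollary 1.** Suppose that $(\alpha,\lambda)\in\mathcal K_n$ and $\max_i\alpha_i\le2$, or that all $\lambda_i$ are equal. The following are equivalent.

- (a) $X_A\ge_{\rm st}X_{AT}$ for every T-transform $T$.
- (b) $X_A\ge_{\rm st}X_B$ whenever $A\gg B$.
- (c) $X_A\ge_{\rm st}X_{AD}$ for every doubly stochastic $D$.
- (d) In some labelling, $\lambda_i$ is increasing and both $\alpha_i$ and $p_i/\alpha_i$ are decreasing.

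*Proof.* Clearly (c) implies (b), and (b) implies (a). Under (a), choose a labelling satisfying (2), and let $i<j$. If $\lambda_i<\lambda_j$, the opposite ordering gives $\alpha_i\ge\alpha_j$. If $\lambda_i=\lambda_j$, the same follows from (2). This proves (d).

Finally, (d) implies (2) and makes $p_i$ decreasing. It therefore implies (3) when $\max\alpha_i\le2$. Theorem 2(ii) gives (c). ∎

Without the opposite ordering, we can still decide for which components suitable proportions exist.

**Corollary 2.** Fix $\alpha$ and $\lambda$ with $\max_i\alpha_i<2$. There are proportions $p$ such that $X_A\ge_{\rm st}X_{AD}$ for all doubly stochastic $D$ if and only if the components are pairwise comparable in the usual stochastic order.

*Proof.* The components are comparable exactly when some labelling makes both $\lambda_i$ and $\lambda_i/\alpha_i$ increasing. Indeed, $u/\alpha=(\lambda/\alpha)\cdot(e^{\lambda s}-1)/\lambda$ is then increasing in $i$. Otherwise two survival functions cross, as in the proof of Theorem 2(i). Necessity now follows from Theorem 2(i). For sufficiency, proportions $p_i\propto\varepsilon^i$ satisfy (2) and (3) for small $\varepsilon>0$. ∎

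**Example 1.** Let $\alpha=(0.9,0.6,0.3)$ and $\lambda=(1,2,6)$. By Corollary 1, $X_A\ge_{\rm st}X_{AD}$ for all $D$ exactly when $p_1\ge1.5p_2$ and $p_2\ge2p_3$.

The T-transform on columns 1 and 3 with $\omega=2/3$ gives $\beta=(0.7,0.6,0.5)$ and $\theta=(8/3,2,13/3)$, so $(\beta,\theta)\notin\mathcal K_3$. The comparison with $X_A$ nevertheless holds after any further T-transforms.

**Remark 1.** For constant $\lambda$, Corollary 1 extends Theorems 1(ii) and 2(ii) and Corollary 2(ii) of Guo and Yan (2024). For constant $\alpha$, condition (d) is $(p,\lambda)\in\mathcal K_n$, and the corollary extends their Theorems 3(i) and 4(i) and Corollary 4(i). In both settings it removes the assumptions on intermediate matrices and supplies a converse.

**Remark 2.** The bound 2 cannot be raised. Take $p=(1/2,1/2)$, a common tilt $\alpha>2$ and $\lambda_1<\lambda_2$. Then (d) holds, but (4) gives
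$$
\Delta_{12}(s)=\frac{(2-\alpha)(\lambda_1-\lambda_2)^2}{8\alpha^2}s^2+O(s^3),
$$
which is negative for small $s$. Nor can the second part of (3) be dropped. For $p=(1/3,2/3)$ and $\alpha=\lambda=(1/2,1)$, condition (2) holds, but (5) gives $\Delta_{12}(s)=-s^2/24+O(s^3)$.

### 3.2 Row majorization

Under row majorization, the three rows may be averaged and permuted independently. Theorem 3 gives the exact criterion in this setting. Put
$$
c_i=p_i\lambda_i/\alpha_i^2 .
$$

**Theorem 3.** Suppose that $\max_i\alpha_i\le2$, or that all $\lambda_i$ are equal. Then $X_A\ge_{\rm st}X_B$ for every $B$ with $A>^{\rm row}B$ if and only if the columns can be labelled so that
$$
p_1\ge\dots\ge p_n,\qquad\alpha_1\ge\dots\ge\alpha_n,\qquad\lambda_1\le\dots\le\lambda_n,\tag{9}
$$
and
$$
c_i\ge c_j\quad\text{whenever }\alpha_i>\alpha_j.\tag{10}
$$

The sufficiency proof uses the idea of dual potentials from optimal transport. We construct convex potentials by integrating along a path through the parameter points.

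*Proof. Necessity.* Let $\alpha_i>\alpha_j$. Replace these entries by $\alpha_i-\varepsilon$ and $\alpha_j+\varepsilon$, leaving all others fixed. Differentiating at $\varepsilon=0$ gives
$$
\frac{p_iu_i}{(\alpha_i+u_i)^2}\ge\frac{p_ju_j}{(\alpha_j+u_j)^2}\qquad\text{for all }s>0 .
$$
Letting $s\to0$ yields $c_i\ge c_j$, and letting $s\to\infty$ yields $\lambda_i\le\lambda_j$. Thus (10) holds and $(\alpha,\lambda)\in\mathcal K_n$. Corollary 1 then gives (9).

*Sufficiency.* The function $S_B$ is linear in $q$. By Lemma 1(1), we may assume that $q$ is a permutation of $p$. After relabelling the columns of $B$, we may assume $q=p$.

Fix $s>0$ and write $K=K_s$. We shall construct convex functions $f$ on $[\alpha_n,\alpha_1]$ and $g$ on $[\lambda_1,\lambda_n]$ such that, for every $i$,
$$
\Phi_i(\alpha,\lambda):=p_iK(\alpha,\lambda)-f(\alpha)-g(\lambda)\le\Phi_i(\alpha_i,\lambda_i)\tag{11}
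$$
on the rectangle $[\alpha_n,\alpha_1]\times[\lambda_1,\lambda_n]$. Evaluating (11) at $(\beta_i,\theta_i)$, adding, and applying Lemma 1(1) then gives
$$
S_B-S_A\le\sum_i\{f(\beta_i)-f(\alpha_i)\}+\sum_i\{g(\theta_i)-g(\lambda_i)\}\le0 .
$$

*Step 1: a weighted path.* Join the nodes $(\alpha_i,\lambda_i)$ in order by a path $\Gamma$. The horizontal leg $H_i$ runs from $(\alpha_i,\lambda_i)$ to $(\alpha_{i+1},\lambda_i)$. The vertical leg $V_i$ continues to $(\alpha_{i+1},\lambda_{i+1})$. Legs of length zero are omitted. With $\gamma_i=\max_{j>i}c_j$, define a weight in the interiors of the legs by
$$
\pi=\frac{\gamma_i\alpha^2}{\lambda_i}\ \text{ on }H_i,\qquad \pi=\min\Big\{p_i,\frac{p_{i+1}\lambda_{i+1}}\lambda\Big\}\ \text{ on }V_i .
$$
Put $c=\pi\lambda/\alpha^2$. We need two properties.

- (P1) $\pi/\alpha$ decreases along $\Gamma$. Moreover, $\pi\ge p_i$ before node $i$ and $\pi\le p_i$ after it.
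- (P2) If $P$ precedes $P'$ and at least one of them lies on a horizontal leg, then $c(P)\ge c(P')$.

If $H_i$ is present, (10) gives
$$
c_k\ge\gamma_i\ge c_j\qquad(k\le i<j).\tag{12}
$$
On $H_i$, therefore, $\pi/\alpha=\gamma_i\alpha/\lambda_i$ starts at a value at most $p_i/\alpha_i$. It decreases to a value at least $p_{i+1}\lambda_{i+1}/(\lambda_i\alpha_{i+1})$. This last number is at least $p_{i+1}/\alpha_{i+1}$, and at least every value of $\pi/\alpha$ on $V_i$. On $V_i$, the weight $\pi$ is at most $p_i$ and decreases to $p_{i+1}$.

Hence, whether or not $H_i$ is present, $\pi/\alpha$ decreases between nodes $i$ and $i+1$ and stays in $[p_{i+1}/\alpha_{i+1},p_i/\alpha_i]$. If the two nodes coincide, $p_i/\alpha_i\ge p_{i+1}/\alpha_{i+1}$ by (9). Since $\alpha$ also decreases along $\Gamma$, (P1) follows.

For (P2), note that $c=\gamma_k$ on $H_k$, and that $\gamma_k$ decreases in $k$. On $V_k$ we have $c=\min\{p_k\lambda/\alpha_{k+1}^2,\,c_{k+1}\}$, so $\min\{c_k,c_{k+1}\}\le c\le c_{k+1}$. By (12), $c\ge\gamma_i$ before a horizontal leg $H_i$, and $c\le\gamma_i$ after it. This is (P2).

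*Step 2: the potentials.* Define continuous, piecewise continuously differentiable functions $f$ and $g$, up to constants, by
$$
f'(\alpha)=\pi\,\partial_\alpha K\ \text{ on horizontal legs},\qquad g'(\lambda)=\pi\,\partial_\lambda K\ \text{ on vertical legs}.
$$
With $J=e^{\lambda s}/(1+u/\alpha)^2$, we have on all legs
$$
\pi\,\partial_\alpha K=c\,J\,\frac{1-e^{-\lambda s}}\lambda,\qquad -\pi\,\partial_\lambda K=s\,\frac\pi\alpha\,J.\tag{13}
$$
The function $J$ increases in $\alpha$. For $\alpha\le2$ it decreases in $\lambda$, because
$$
\partial_\lambda\log J=s\,\frac{\alpha-1-e^{\lambda s}}{\alpha+u}.
$$
So $J$ decreases along $\Gamma$ under either hypothesis of the theorem. The factor $(1-e^{-\lambda s})/\lambda$ also decreases along $\Gamma$. By (13), (P1) and (P2), $f'$ increases in $\alpha$ and $g'$ increases in $\lambda$. Thus $f$ and $g$ are convex.

*Step 3: points on the path.* Along $\Gamma$ we have $d\Phi_i=(p_i-\pi)\,dK$, and $K$ decreases. By (P1), $\Phi_i$ increases up to node $i$ and decreases afterwards. This proves (11) on $\Gamma$.

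*Step 4: points off the path.* Use the coordinates $\xi=\log\alpha$ and $\eta=-\log u$, in which $K=1/(1+e^{-\xi-\eta})$. Put $m=\pi K(1-K)=\alpha\pi\,\partial_\alpha K$. Then $df=m\,d\xi$ on horizontal legs and $dg=m\,d\eta$ on vertical legs. By (13), property (P2) also holds with $m$ in place of $c$.

Let $(\beta,\theta)$ lie in the rectangle. The extreme values of $K$ on the rectangle are attained at the ends of $\Gamma$. Hence some $P^*=(\alpha^*,\lambda^*)\in\Gamma$ satisfies $K(P^*)=K(\beta,\theta)$. The two points have the same value of $\xi+\eta$. We claim that
$$
f(\beta)+g(\theta)\ge f(\alpha^*)+g(\lambda^*).\tag{14}
$$

If $\beta>\alpha^*$, then $\theta>\lambda^*$. The difference $f(\beta)-f(\alpha^*)$ is an integral of $m$ over horizontal pieces before $P^*$, of total $\xi$-length $\log(\beta/\alpha^*)$. The difference $g(\lambda^*)-g(\theta)$ is an integral of $m$ over vertical pieces after $P^*$, whose total $\eta$-length is the same. By (P2) for $m$, the first integral is at least the second.

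If $\beta<\alpha^*$, then $\theta<\lambda^*$. Now $g(\theta)-g(\lambda^*)$ is an integral over vertical pieces before $P^*$, and $f(\alpha^*)-f(\beta)$ is an integral over horizontal pieces after $P^*$. The lengths again agree, so the first is at least the second. If $\beta=\alpha^*$, the two points coincide.

This proves (14). Consequently $\Phi_i(\beta,\theta)\le\Phi_i(P^*)\le\Phi_i(\alpha_i,\lambda_i)$, which is (11). ∎

**Example 2.** For the parameters of Example 1, $X_A$ dominates every mixture that it row majorizes exactly when $p_1\ge4.5p_2$ and $p_2\ge12p_3$. The proportions $(54,12,1)/67$ meet this criterion. The proportions $(3,2,1)/6$ meet the criterion of Corollary 1 but not this one.

**Remark 3.** The first example in Remark 2 satisfies (9) and (10). The bound 2 is therefore best possible in Theorem 3 as well.

## 4 Hazard rate orders of the finite mixtures

In this section all hazard parameters equal $\lambda$, and the tilts are arbitrary positive numbers. With $t=e^{\lambda s}-1$,
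$$
S_A(t)=\sum_i\frac{p_i\alpha_i}{\alpha_i+t},\qquad -\frac{S_A'(t)}{S_A(t)}=\frac1{t+M_t(A)},\qquad M_t(A)=\frac{\sum p_i\alpha_i^2(\alpha_i+t)^{-2}}{\sum p_i\alpha_i(\alpha_i+t)^{-2}}.
$$
Hence
$$
X_A\le_{\rm hr}X_B\iff M_t(A)\le M_t(B)\ \text{ for all }t>0.\tag{15}
$$
Put
$$
M=M(A)=\frac{\sum p_i\alpha_i^2}{\sum p_i\alpha_i},\qquad Q_{ij}=p_i(2\alpha_i-M)-p_j(\alpha_i+\alpha_j-M).
$$
Then $M_t(A)\to M$ as $t\to\infty$. Chebyshev's covariance inequality gives $M_t(A)\le M$.

Let $h(a)=a(a-M)$. Then $\sum p_ih(\alpha_i)=0$, and $M(B)-M(A)$ has the sign of $\sum q_ih(\beta_i)$. For $(q,a)=(1-w)(p_i,\alpha_i)+w(p_j,\alpha_j)$, expansion gives
$$
\begin{aligned}
&q\,h(a)-(1-w)p_ih(\alpha_i)-wp_jh(\alpha_j)\\
&\qquad=w(1-w)(\alpha_j-\alpha_i)\{Q_{ij}+w(p_i-p_j)(\alpha_j-\alpha_i)\}.
\end{aligned}\tag{16}
$$
Suppose that $T$ acts on columns $i,j$, with $\alpha_i<\alpha_j$ and $0<\omega<1$. Adding (16) for $w=\omega$ and $w=1-\omega$ shows that $M(AT)-M(A)$ has the sign of
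$$
(p_i-p_j)(\alpha_i+\alpha_j-M)-\tfrac12(p_i+p_j)(\alpha_j-\alpha_i).\tag{17}
$$

Theorem 4 classifies the two-component case.

**Theorem 4.** Let $n=2$, $\lambda_1=\lambda_2$ and $\alpha_1<\alpha_2$. Let $B=AT$ for a T-transform with $0<\omega<1$. Then:

- (i) $X_A\le_{\rm st}X_B\iff p_1\ge p_2$;
- (ii) $X_A\le_{\rm hr}X_B\iff X_A\le_{\rm lr}X_B\iff p_1\alpha_1\ge p_2\alpha_2$;
- (iii) $X_A\ge_{\rm hr}X_B\iff X_A\ge_{\rm st}X_B\iff p_1/\alpha_1\le p_2/\alpha_2$.

*Proof.* Direct calculation gives
$$
S_B-S_A=\frac{\omega(1-\omega)(\alpha_2-\alpha_1)\,t\,(\alpha_1+\alpha_2+2t)\,\{p_1(\alpha_2+t)-p_2(\alpha_1+t)\}}{(\alpha_1+t)(\alpha_2+t)(\beta_1+t)(\beta_2+t)} .
$$
This proves (i) and the second equivalence in (iii).

For $\ell=1,2$, let
$$
R_\ell(t)=\frac{\sum q_i\beta_i(\beta_i+t)^{-\ell}}{\sum p_i\alpha_i(\alpha_i+t)^{-\ell}} .
$$
These are the survival ratio and the density ratio. Both $\beta_i$ lie in $(\alpha_1,\alpha_2)$. For any $v>0$, the coefficients in the numerator of $R_\ell-v$ therefore have sign pattern $-,+,-$. By Lemma 2, $R_\ell-v$ cannot show the pattern $+,-,+$. Consequently, if $R_\ell(t_1)>R_\ell(t_2)$ for some $t_1<t_2$, then $R_\ell$ is decreasing on $[t_2,\infty)$.

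Since $R_1(0)=1$, the inequality $R_1\le1$ now forces $R_1$ to be decreasing. This completes (iii).

As $t\to\infty$,
$$
R_\ell(t)=\frac{\sum q_i\beta_i}{\sum p_i\alpha_i}\Big\{1-\frac{\ell\,(M(B)-M(A))}t+O(t^{-2})\Big\}.
$$
For $n=2$, expression (17) equals
$$
\frac{(\alpha_1+\alpha_2)(p_1\alpha_1-p_2\alpha_2)}{2(p_1\alpha_1+p_2\alpha_2)} .
$$
If $p_1\alpha_1>p_2\alpha_2$, then $R_2$ approaches its limit strictly from below. It cannot be eventually decreasing, so it is increasing everywhere. By continuity in $p$, it is also increasing when $p_1\alpha_1=p_2\alpha_2$. This gives the likelihood ratio order and hence the hazard rate order. If $p_1\alpha_1<p_2\alpha_2$, then $M(B)<M(A)$, and (15) excludes $X_A\le_{\rm hr}X_B$. ∎

**Remark 4.** Theorems 5 and 6 of Guo and Yan (2024) assert $X_A\ge_{\rm hr}X_{AT}$ when $p_i\alpha_i$ is constant. For $n=2$, Theorem 4 above shows that the direction must be reversed. It also shows that their hypothesis is exactly the boundary case, and that the conclusion strengthens to the likelihood ratio order.

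For $n\ge3$, reversing the direction does not suffice. Let $\alpha_1<\dots<\alpha_n$ with $p_i\alpha_i$ constant, so that $M$ is the arithmetic mean of the tilts. For columns 1 and 2, expression (17) equals $(p_1-p_2)\{(\alpha_1+\alpha_2)/2-M\}<0$. Hence $X_A\le_{\rm hr}X_{AT}$ fails, and the two distributions differ. The order $X_A\ge_{\rm hr}X_{AT}$ also fails, because $X_A\le_{\rm st}X_{AT}$ by Theorem 1.

Theorem 5 gives a replacement for all $n$. Let $A^{(k)}$ be the $3\times kn$ matrix that contains $k$ copies of $(p_i/k,\alpha_i,\lambda)^\top$ for each $i$. It represents the same mixture as $A$, and $A^{(1)}=A$.

**Theorem 5.** Let all $\lambda_i$ be equal.

- (i) $X_A\le_{\rm hr}X_{A^{(k)}D}$ for all $k\ge1$ and all doubly stochastic $D$ if and only if $p_i\ge p_j$ and $Q_{ij}\ge0$ whenever $\alpha_i<\alpha_j$.
- (ii) $X_A\ge_{\rm hr}X_{A^{(k)}D}$ for all $k\ge1$ and all doubly stochastic $D$ if and only if $p_i/\alpha_i\le p_j/\alpha_j$ and $Q_{ij}\le0$ whenever $\alpha_i<\alpha_j$.

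*Proof. Necessity.* The conditions on $p_i$ and $p_i/\alpha_i$ follow from Theorems 1 and 2(i). Let $\alpha_i<\alpha_j$. Form $B$ from $A^{(k)}$ by replacing the $k$ copies of column $i$ and one copy of column $j$ by their common average. By (16) with $w=1/(k+1)$, the difference $M(B)-M(A)$ has the sign of
$$
Q_{ij}+\frac{(p_i-p_j)(\alpha_j-\alpha_i)}{k+1}.
$$
By (15), this is nonnegative in case (i) and nonpositive in case (ii). Let $k\to\infty$.

*Sufficiency.* The conditions are unchanged when $A$ is replaced by $A^{(k)}$, so we may take $k=1$. Fix $t>0$, write $M_t=M_t(A)$, and put
$$
h_t(a)=\frac{a(a-M_t)}{(a+t)^2}.
$$
Then $\sum p_ih_t(\alpha_i)=0$, and $M_t(B)-M_t$ has the sign of $\sum q_ih_t(\beta_i)$. By (15) and condition 2 of Lemma 3, it suffices to prove (1) for two columns, with $\phi=-p\,h_t(\alpha)$ in case (i) and $\phi=p\,h_t(\alpha)$ in case (ii). Columns with equal tilts give equality, so let $\alpha_i<\alpha_j$.

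The hypotheses exclude $p_i=p_j$. Write the line through $(\alpha_i,p_i)$ and $(\alpha_j,p_j)$ as $a\mapsto\sigma(a-L)$. Then
$$
Q_{ij}=-\sigma(\alpha_j-\alpha_i)(2\alpha_i+\alpha_j-L-M).
$$
In case (i), $\sigma<0$ and $L>\alpha_j$. In case (ii), $\sigma>0$ and $0\le L<\alpha_i$. Since $M_t\le M$, both cases give
$$
L\ge0,\qquad \min\{L,M_t\}\le2\alpha_i,\qquad L+M_t\le2\alpha_i+\alpha_j .
$$
Thus $(0,L,M_t)$ weakly supermajorizes $(x_1,x_2,x_3)=(\alpha_i,a,\alpha_j)$ for every $a\in(\alpha_i,\alpha_j)$. Lemma 1(2), with $g(x)=-1/(t+x)$, yields
$$
U:=\frac1t+\frac1{t+L}+\frac1{t+M_t}\ \ge\ \sum_{r=1}^3\frac1{t+x_r}.\tag{18}
$$

On the segment between the two columns, $p\,h_t(\alpha)$ equals $\sigma\psi(\alpha)$, where $\psi(a)=(a-L)h_t(a)$. With $C=t(t+L)(t+M_t)>0$, partial fractions give
$$
\psi(a)=(\text{an affine function of }a)+\frac{CU}{a+t}-\frac C{(a+t)^2}.
$$
The second divided difference of $\psi$ is therefore
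$$
\psi[x_1,x_2,x_3]=\frac C{\prod_r(t+x_r)}\Big\{U-\sum_r\frac1{t+x_r}\Big\},
$$
which is nonnegative by (18). So $\psi$ lies below its chord on $[\alpha_i,\alpha_j]$. In both cases $\phi=|\sigma|\psi$ on the segment, and (1) follows. ∎

**Example 3.** Let $\alpha=(0.2,0.3,0.5)$ and $p=(0.8,0.15,0.05)$, with a common $\lambda$. Then $M=29/115$ and $(Q_{12},Q_{13},Q_{23})\approx(0.081,0.096,0.025)$. Hence $X_A\le_{\rm hr}X_{AD}$ for every doubly stochastic $D$ and every baseline.

**Remark 5.** The necessity in Theorem 5 uses all $k$. For $k=1$ alone the conditions are sufficient but need not be necessary. For instance, $\alpha=(0.3,0.7)$ and $p=(0.7,0.3)$ give $Q_{12}=-0.08$, although Theorem 4(ii) applies. The reduction of a unimodal ratio to an endpoint condition, used in Theorem 4, is a known device; see Whitt (1985) and Derbazi (2026).

## 5 Concluding remarks

For tilt parameters at most 2, Theorems 1 and 3 determine when row majorization of all three parameter vectors guarantees the usual stochastic order. Theorem 1 and Corollary 1 do the same for chain majorization and doubly stochastic matrices when the tilt and hazard parameters are also oppositely ordered. This class contains both settings of Guo and Yan (2024).

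Three questions remain. The first is the exact doubly stochastic criterion without the opposite ordering, where Theorem 2 leaves the second part of (3) between necessity and sufficiency. The second concerns tilts above 2 with unequal hazard parameters. The third is the hazard rate order with unequal hazard parameters.

## References

Balakrishnan, N., Barmalzan, G. and Haidari, A. (2018). Modified proportional hazard rates and proportional reversed hazard rates models via Marshall–Olkin distribution and some stochastic comparisons. *Journal of the Korean Statistical Society* 47, 127–138.

Barmalzan, G., Kosari, S. and Balakrishnan, N. (2022). Orderings of finite mixture models with location-scale distributed components. *Probability in the Engineering and Informational Sciences* 36, 461–481.

Bhakta, R., Gupta, K., Saadat Kia, G. and Kayal, S. (2025). Stochastic comparisons of finite mixtures with general exponentiated location-scale distributed components. arXiv:2511.00791.

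Bhakta, R., Kayal, S. and Finkelstein, M. (2024). Stochastic comparisons for finite mixtures from location-scale family of distributions. *Methodology and Computing in Applied Probability* 26, 52.

Bhakta, R., Kundu, P., Kayal, S. and Alizadeh, M. (2024). Stochastic orderings between two finite mixtures with inverted-Kumaraswamy distributed components. arXiv:2311.17568.

Bhakta, R., Majumder, P., Kayal, S. and Balakrishnan, N. (2024). Stochastic comparisons of two finite mixtures of general family of distributions. *Metrika* 87.

Derbazi, Z. (2026). Stochastic ordering under weaker likelihood-ratio shape conditions. arXiv:2605.11973.

Finkelstein, M. (2008). *Failure Rate Modelling for Reliability and Risk*. Springer.

Guo, L. and Yan, R. (2024). Orderings of the finite mixture with modified proportional hazard rate model. arXiv:2407.15638.

Hazra, N. K. and Finkelstein, M. (2018). On stochastic comparisons of finite mixtures for some semiparametric families of distributions. *TEST* 27, 988–1006.

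Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Kayal, S., Bhakta, R. and Balakrishnan, N. (2023). Some results on stochastic comparisons of two finite mixture models with general components. *Stochastic Models* 39, 363–382.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Nadeb, H. and Torabi, H. (2022). New results on stochastic comparisons of finite mixtures for some families of distributions. *Communications in Statistics – Theory and Methods* 51, 3104–3119.

Navarro, J. and del Águila, Y. (2017). Stochastic comparisons of distorted distributions, coherent systems and mixtures with ordered components. *Metrika* 80, 627–648.

Panja, A., Kundu, P. and Pradhan, B. (2022). On stochastic comparisons of finite mixture models. *Stochastic Models* 38, 190–213.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

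Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22, 619–633.
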